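# Trained Softmax Attention Overfits Benignly In-Context at Exponential Context Lengths, but Not Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer overfits benignly in-context if it reproduces the noisy labels in its prompt and still classifies fresh queries almost optimally. Frei and Vardi proved that this happens for the infinite-time limit of a convex linear attention model, on prompts shorter than the dimension $d$. We determine when it happens for a softmax head pre-trained on $B$ random Gaussian mixture tasks, by controlling the entire non-convex training trajectory. The trained head overfits benignly on prompts of length $\exp(\tilde\Theta(\min(B,d)))$, whereas linear attention can memorize only $O(d)$ noisy labels. For $B\gg d$ we find the exact exponent and show that no choice of attention weights improves it. The phenomenon is transient: it begins and ends at two sharp training times, and the infinite-time limit is never benign. We compute the limiting test error in every phase. Finally, with polynomially many tasks, any constant rate of label noise in pre-training makes the benign phase permanent, at the price of polynomial memorization capacity.

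## 1 Introduction

A pre-trained transformer can learn from the labeled examples in its prompt, so one can ask how it treats the examples whose labels are wrong. Frei and Vardi [FV25] showed that it may repeat the wrong labels when queried on them and yet predict nearly optimally on new points. They called this *benign overfitting in-context*. In their result it arises from pre-training on clean data alone.

Their attention model is linear in its parameters, so training is convex and can be summarized by a max-margin limit. It is also linear in the query, which caps the number of labels it can memorize. They left open what happens for softmax attention, and whether noisy pre-training produces a different in-context algorithm.

We answer both questions for a softmax head. Tasks are class-conditional Gaussian mixtures with a random mean, of norm $R$ in pre-training and $\tilde R$ at test time. Given examples $(x_i,y_i)$ and a query $x$, the model outputs
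$$\hat y=v\,\frac{\sum_i y_i\exp(x_i^\top Wx)}{\sum_i\exp(x_i^\top Wx)}.$$
The full matrix $W$ is trained on the empirical loss of $B$ tasks.

Our first contribution is a description of this non-convex trajectory for every $B$ and all times after a short burn-in. The iterates have the trace and norms of a growing multiple of a projection of rank $\min(B,d)$, up to constants and one logarithm. They align with the identity when $B\gg d$.

Our second contribution is to show that the trained head overfits benignly on exponentially long prompts. For $B\gg d$, the limit on the number $M$ of in-context examples is
$$\log M=\frac{d^2}{2(d+\tilde R^2)}.$$
Gradient descent attains this limit, and no matrix $W$ exceeds it.

Our third contribution is the phase diagram of training. The head first generalizes optimally without memorizing, then does both, and finally memorizes with suboptimal test error. We locate both transitions and compute the error in each phase. The infinite-time limit, which is where [FV25] find benign overfitting for linear attention, is for softmax a nearest-neighbor rule with error at least $2p(1-p)$ at noise rate $p$.

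Lastly, we show that label noise in pre-training removes the final phase.

## 2 Related Work

**In-context learning for classification tasks.** The max-margin analysis of [FV25] was extended to weaker signals and shared subspaces by Magen and Vardi [MV25], and to multiple classes by Yoon and Yun [YY26]. Rysmakhanov et al. [Rys+26] derive asymptotic predictions for a logistic teacher. These analyses concern linear attention. Chandrupatla et al. [CBL26] study benign overfitting in-context experimentally.

For softmax attention, Li et al. [Li+24] show that population gradient descent learns the one-nearest-neighbor rule when that rule supplies the targets. Collins et al. [Col+24] show that the optimal attention window for regression widens with label noise. Our Theorem 6 uses the symmetry reduction of the former and reflects the mechanism of the latter. Gabet et al. [GBB26] study softmax attention on Gaussian mixtures in the infinite-prompt limit. Memorizing individual examples is a finite-prompt effect.

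**Implicit regularization in transformers.** Tarzanagh et al. [Tar+23] relate the limiting direction of softmax attention to max-margin token selection. Varre et al. [VRF26] show that gradient flow drives softmax outputs toward low entropy. Our results depend on the scale of the weights at finite times, which a limiting direction does not determine. We use a version of Novikoff's perceptron argument [Nov62]. The idea of studying in-context error through $\operatorname{tr}W$ and $\|W\|_F$ comes from [FV25].

**Benign overfitting.** Magen et al. [Mag+24] prove benign overfitting of an attention head on its training set, with the noisy labels stored in the weights. Nadaraya–Watson rules with singular kernels can be benign [BRT19]. Barzilai et al. [BKS25] show that varying the singularity produces the benign, tempered and catastrophic behaviors classified in [Mal+22].

**Exponential memories and the random energy model.** Softmax with prescribed weights is known to store exponentially many patterns [Ram+21, LM24]. Zavatone-Veth and Pehlevan [ZP24] connect kernel smoothing to Derrida's random energy model [Der81], whose stable limit laws are classical [BBM05]. Lemma D.1 below is a signed version of that theory. Alemanno [Ale26] studies unlabeled retrieval from noisy copies of prototypes. He finds a generalization window with edges at inverse temperatures of order $1/d$ and $1/\sqrt d$, the same two scales that appear here. Our contribution is to prove what pre-training on finitely many tasks produces, and when the result memorizes noisy labels and generalizes at once.

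## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\wedge$ and $\vee$ for minimum and maximum, and $\Phi$ for the standard normal distribution function. Constants $C,c>0$ may change between lines. They depend only on a fixed failure probability $\delta\in(0,1)$ and on the label noise rates. The symbol $\asymp$ denotes equality up to such constants.

### 3.2 Setting

We use the task distribution of [FV25] with identity covariance, as in their benign overfitting theorem.

**Assumption 1.** A task from $\mathcal D(R,N,p)$ is generated as follows, with all draws independent.

1. Draw $\mu\sim\mathrm{Unif}(R\cdot\mathbb S^{d-1})$.
2. For $i\le N+1$, draw $\tilde y_i\sim\mathrm{Unif}\{\pm1\}$ and $z_i\sim\mathsf N(0,I_d)$, and set $x_i=\tilde y_i\mu+z_i$.
3. Set $y_i=-\tilde y_i$ with probability $p$, and $y_i=\tilde y_i$ otherwise.

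Let $E(x)$ be the prompt with context $(x_i,y_i)_{i\le N}$ and query $x$. The model is
$$\hat y(E(x);W,v)=v\,\frac{\sum_{i\le N} y_i\exp(x_i^\top Wx)}{\sum_{i\le N}\exp(x_i^\top Wx)},\qquad W\in\mathbb R^{d\times d},\ v>0.$$
This is the block parameterization of [FV25], with the softmax retained and the query token masked from attending to itself. The sign of the output does not depend on $v$.

Except in Section 4.4, we pre-train on $B$ independent tasks from $\mathcal D(R,N,0)$, with $N\ge2$. If all context labels of a task coincide, its output does not depend on $W$. We discard such tasks, and $B$ counts the rest. For the logistic or exponential loss $\ell$, let
$$\hat L(W,v)=\frac1B\sum_{\tau=1}^B\ell\big(y_{\tau,N+1}\,\hat y(E_\tau(x_{\tau,N+1});W,v)\big).$$
Starting from $W_0=0$ and $v_0=1$, we set $W_{t+1}=W_t-\eta_t\nabla_W\hat L(W_t,v_t)$ in one of three ways.

- **(GD)** $v_t=1$ and $\eta_t=\eta\le c/R^4$.
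- **(Normalized GD)** $v_t=1$ and $\eta_t=(R^2\|\nabla_W\hat L\|_F)^{-1}$.
- **(Joint GD)** $v_t=e^{u_t}$ is also trained, by $u_{t+1}=u_t-\eta_t\partial_u\hat L$. The step is clipped: $\eta_t=\eta\wedge(R^2\|\nabla_W\hat L\|_F)^{-1}$, for any $\eta>0$.

We assume the following, for a large enough constant $C_0$.

- **(A1)** $R^2\ge d$.
- **(A2)** $d\ge C_0\iota$, where $\iota:=\log(BN)$.

Condition (A1) is the pre-training signal regime of [FV25]. There is no lower bound on $B$.

Test tasks come from $\mathcal D(\tilde R,M,p)$, with $p\in(0,1/2)$ fixed. The in-context test and training errors are
$$\mathrm{Err}(W)=\mathbb P\big(y_{M+1}\hat y(E(x_{M+1});W)\le0\big),\qquad \mathrm{Err}_{\rm tr}(W)=\mathbb P\big(y_1\hat y(E(x_1);W)\le0\big).$$
Thus $\mathrm{Err}_{\rm tr}$ is the expected fraction of context labels that are not reproduced. The optimal classifier that knows $\mu$ has error
$$\mathrm{Err}^*=p+(1-2p)\Phi(-\tilde R).$$
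Throughout, we write
$$r=B\wedge d,\qquad r_*=B\wedge\frac d\iota,\qquad \gamma=\sqrt{\frac dB}+\sqrt{\frac\iota d},\qquad D=1+\frac{\tilde R^2}{d}.$$

## 4 Main Results

### 4.1 Implicit Regularization

Let $a_t=\operatorname{tr}W_t$. The quantity $\beta_t=a_t/r$ acts as a learned inverse temperature. Let $t_0$ be the first time at which $R^2\beta_t\ge\log N$.

**Theorem 1.** *Assume (A1) and (A2). With probability at least $1-\delta$ over the pre-training tasks, the following hold for all three methods. The trace $a_t$ increases to infinity in steps of size at most $1$. Moreover:*

*(a) For all $t\ge t_0$,*
$$\sqrt r\,\beta_t\le\|W_t\|_F\le C\sqrt r\,\beta_t,\qquad\|W_t\|_2\le C\frac r{r_*}\beta_t.$$

*(b) If $B\ge d$, then for all $t\ge t_0$,*
$$\frac{\|W_t-\beta_tI\|_F^2}{\|\beta_tI\|_F^2}\le C\Big(\gamma+\frac{\log N}{R^2\beta_t}\Big).$$

*(c) For normalized GD, $ct/r\le R^2\beta_t\le t/\sqrt r$. For GD, let $T=\eta R^4t/r$ and suppose $T\ge N^C$. Then $R^2\beta_t\asymp\log T$, and if $B\ge d$,*
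$$\Big|\frac{2R^2\beta_t}{\log T}-1\Big|\le C\Big(\gamma+\frac{\log N}{\log T}\Big)^{1/2}.$$

### 4.2 Benign Overfitting

**Theorem 2.** *On the event of Theorem 1, the following hold for all $M\ge2$ and $\tilde R>0$.*

*(a) If $t\ge t_0$ and $a_t\ge2\log M$, then*
$$\mathbb P\big(\exists k\le M:\ y_k\hat y(E(x_k);W_t)\le0\big)\le CM^2\exp(-cr_*/D).$$

*(b) For all $t\ge t_0$,*
$$\mathrm{Err}(W_t)\le p+Ce^{-cr_*^2/r}+e^{-c\tilde R^2r/d}+\frac{C\exp(CDa_t^2/r)}{M\,(1\wedge\tilde R^2a_t/d)^2}.$$

*(c) $\liminf_{t\to\infty}\mathrm{Err}(W_t)\ge2p(1-p)$.*

To read these bounds, take $B\ge d$, with $B$ and $N$ polynomial in $d$, and $1\ll\tilde R^2=O(d)$.

- **Exponentially long prompts.** Let $d^3\le M\le\exp(cd/\log d)$. Training passes through the window $2\log M\le a_t\le c\sqrt{d\log M}$. At its upper end, every in-context label is memorized with high probability and the test error is $p+o(1)$. The guarantee in [FV25] requires $M\tilde R^2\ll d$.
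- **Short prompts.** When $a_t\asymp\sqrt d$, the test error is $p+o(1)$ as soon as $M\gg1\vee d/\tilde R^4$. This is the minimax order of the sample complexity (see [MV25]).
- **No change of signal strength is needed.** The case $\tilde R=R\asymp\sqrt d$ is covered.

### 4.3 Exact Thresholds and Test Error

Now let $d\to\infty$ with $\delta$ fixed. For each $d$, take any pre-training set in the event of Theorem 1 and any time $t\ge t_0$. We add one assumption.

- **(A3)** $B,M\to\infty$, $\iota^2=o(d)$, and $\tilde R^2r/(R^2d)\ge M^{-o(1)}$.

The last condition holds if $M$ is superpolynomial in $d$ while $R$ and $1/\tilde R$ are at most polynomial. It also holds for every $M\to\infty$ if $\tilde R\asymp R$ and $B\ge d$.

For $W=W_t$, define
$$\rho=\frac{\operatorname{tr}W}{\sqrt d\,\|W\|_F},\qquad\bar\sigma=\sqrt D\,\|W\|_F,\qquad
\Psi(\sigma)=\begin{cases}\log M+\sigma^2/2,&\sigma\le\sqrt{2\log M},\\ \sigma\sqrt{2\log M},&\sigma>\sqrt{2\log M}.\end{cases}$$
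Theorem 1 gives $\rho\asymp\sqrt{r/d}$. For $0<\alpha<1$, let
$$A_\alpha(q)=\frac1{\pi\alpha}\arg\big(1-q+qe^{\mathrm i\pi\alpha}\big),\qquad A_0(q)=q,\qquad q(\theta)=p+\frac{1-2p}{1+e^{2\theta}}.$$

**Theorem 3.** *Assume (A1)–(A3), and suppose that $\sqrt{2\log M}/\bar\sigma\to\alpha\in[0,\infty]$ with $\alpha\ne1$.*

*(a) If $\alpha>1$, then $\mathrm{Err}(W)=p+(1-2p)\Phi(-\rho\tilde R)+o(1)$.*

*(b) If $\alpha<1$, then, with $G\sim\mathsf N(0,1)$,*
$$\mathrm{Err}(W)=p+(1-2p)\,\mathbb E A_\alpha(q(\theta))+o(1),\qquad\theta=\sqrt{\frac{2\log M}{d+\tilde R^2}}\;\tilde R(\rho\tilde R+G).$$

*(c) If $\liminf\operatorname{tr}W/\Psi(\bar\sigma)>1$, then $\mathrm{Err}_{\rm tr}(W)\to0$. If $\limsup\operatorname{tr}W/\Psi(\bar\sigma)<1$, then $\mathrm{Err}_{\rm tr}(W)-\mathrm{Err}(W)\to0$.*

The ratio in (c) is at most $\sqrt{r/(2D\log M)}$. Hence the exponent $r_*/D$ in Theorem 2 has the right order, up to the factor $\iota$. Memorization capacity is exponential in the number of pre-training tasks until that number approaches $d$.

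For $B\gg d$ the thresholds become explicit. Put
$$\chi=\frac{2(d+\tilde R^2)\log M}{d^2},\qquad\log T_{\rm mem}=\frac{4R^2\log M}{d\,(1+\sqrt{1-\chi})},\qquad\log T_{\rm fail}=\frac{4R^2\log M}{d\sqrt\chi}.$$

**Corollary 4.** *Consider GD under (A1)–(A3). Suppose $B/d\to\infty$, $\log T/\log N\to\infty$ and $\limsup\chi<1$. For every fixed $\zeta>0$, the errors are as follows, up to $o(1)$.*

| Training time | $\mathrm{Err}_{\rm tr}$ | $\mathrm{Err}$ |
|---|---|---|
| $T\le T_{\rm mem}^{1-\zeta}$ | $\mathrm{Err}^*$ | $\mathrm{Err}^*$ |
| $T_{\rm mem}^{1+\zeta}\le T\le T_{\rm fail}^{1-\zeta}$ | $0$ | $\mathrm{Err}^*$ |
| $T\ge T_{\rm fail}^{1+\zeta}$ | $0$ | Theorem 3(b), with $\rho=1$ and $\alpha=\log T_{\rm fail}/\log T$ |

*In the last row, $\mathrm{Err}-\mathrm{Err}^*\ge(1-2p)A_\alpha(p)(1-2\Phi(-\tilde R))-o(1)$.*

In the middle row the head matches the classifier that knows $\mu$, even for constant $\tilde R$. How this ends depends on the test signal.

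- If $\tilde R^4\log M\gg d$, then $\theta\to\infty$ and the error is $p+(1-2p)A_\alpha(p)$. It moves continuously from $p$ to $2p(1-p)$, so overfitting becomes tempered.
- If $\tilde R\ge1$ and $\tilde R^4\log M\ll d$, then $\theta\to0$. The error jumps from $\mathrm{Err}^*$ to $1/2$, so overfitting becomes catastrophic.

For constant steps, $T_{\rm fail}$ is very large. Normalized GD reaches the last phase after $O(R^2\sqrt{d\log M}+d\log N)$ steps, by Theorem 1(c).

The benign window is open whenever $\chi<1$. This condition cannot be improved by any training method.

**Proposition 5.**

*(a) If $d,M\to\infty$ and $\liminf\chi>1$, then $\liminf\mathrm{Err}_{\rm tr}(W)\ge p^2$ for every sequence of matrices $W$.*

*(b) For $M\ge d$ and any $W$, the linear attention model $(\frac1M\sum_iy_ix_i)^\top Wx$ reproduces all $M$ labels with probability at most $(eM/d)^d(1-p)^M$.*

### 4.4 Pre-training with Label Noise

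**Theorem 6.** *Fix $p_0\in(0,1/2)$. Run GD with the logistic loss on $B$ tasks from $\mathcal D(R,N,p_0)$, discarding none. Let $d,N\to\infty$ with $R^2\ge d$, $N\le R$ and $B\ge R^C$. With probability tending to one, $W_t$ converges to a finite matrix $W_\infty$, and*
$$\|W_\infty-\beta_\infty I\|_F\le R^{-8},\qquad2R^2\beta_\infty=\log(NR^2)-\log\log(NR^2)+O(1).$$
*If $M\to\infty$ and $RM^{-o(1)}\le\tilde R\le R$, then $\mathrm{Err}(W_\infty)-\mathrm{Err}^*\to0$. Moreover, with $M_*=(NR^2)^{d/(2R^2)}$ and any fixed $\zeta>0$,*
$$\mathrm{Err}_{\rm tr}(W_\infty)=\begin{cases}o(1),&M\le M_*^{1-\zeta},\\ \mathrm{Err}^*+o(1),&M\ge M_*^{1+\zeta}.\end{cases}$$

For $R^2\asymp d$, noisy pre-training therefore gives benign overfitting at convergence, on prompts of polynomial length. To leading order, the limit does not depend on $p_0$.

## 5 Proof Sketch

**Pre-training.** Let $m_\tau(W)$ be the log-odds of the attention that task $\tau$ places on the correct class. Each update adds a positive combination $\sum_\tau w_\tau\nabla m_\tau$ to $W$. Wherever attention is placed, $\nabla m_\tau$ has trace close to $2R^2$. So the trace of $W$ measures the total weight added so far.

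The growth of $\|W\|_F^2$ is governed by $\sum_\tau w_\tau\langle\nabla m_\tau,W\rangle$. Although $m_\tau$ is not homogeneous, $\langle\nabla m_\tau,W\rangle$ equals $m_\tau$ up to a difference of entropies. Large positive margins receive small weights, so the weighted mean of the margins is at most the unweighted mean of $|m_\tau|$. We bound this last quantity uniformly in $W$. The resulting inequality between $\|W_t\|_F$ and $\operatorname{tr}W_t$ nearly reverses Cauchy–Schwarz when $B\gg d$, which forces $W_t\approx\beta_tI$. A last-exit argument shows that no task receives much total weight, and this controls the spectral norm.

**Test time.** Given $\mu$ and the query $x$, the attention logits are independent variables $\pm s+\sigma g_i$. Here $s=\mu^\top Wx$, $\sigma=\|Wx\|$, and the $g_i$ are standard normal. Label noise averages out while $\sigma<\sqrt{2\log M}$. Beyond that point a few tokens dominate, and the prediction compares two stable random variables.

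If the query is itself a context example, its own logit receives an extra $\operatorname{tr}W$. It outweighs all other tokens once $\operatorname{tr}W>\Psi(\sigma)$. Since $\operatorname{tr}W/\sigma\asymp\sqrt{r/D}$, memorization starts before averaging fails, provided $\log M\le cr/D$.

## 6 Conclusion

A trained softmax head overfits benignly in-context on exponentially longer prompts than linear attention can memorize. Under clean pre-training, it does so only during a finite interval of training. Noise in pre-training preserves the behavior by keeping the inverse temperature finite.

Our analysis uses isotropic noise, a strong pre-training signal, and one masked head with a merged key-query matrix. It leaves the critical windows untreated. The sharp thresholds concern a vanishing fraction of unmemorized labels, while the guarantee for all labels loses a logarithm in the exponent. Separate key and query matrices are a natural next case, since a bias toward low rank would lower $\operatorname{tr}W/\|W\|_F$, the ratio that determines capacity.

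---

## Appendix A. Properties of the pre-training datasets

Condition on the labels, and replace $\mu_\tau$ by $y_{\tau,N+1}\mu_\tau$. The query becomes $x_\tau=\mu_\tau+z_{\tau,N+1}$. The context indices split into nonempty sets $P_\tau$ and $Q_\tau$, whose tokens have means $\mu_\tau$ and $-\mu_\tau$ respectively. Let $\varepsilon=\sqrt{\iota/d}$ and
$$K_\tau=\operatorname{conv}\{(x_{\tau,i}-x_{\tau,j})x_\tau^\top:\ i\in P_\tau,\ j\in Q_\tau\}.$$

**Lemma A.1.** *Under (A1) and (A2), the following hold with probability at least $1-\delta$.*

*(i) For all $\tau\ne\tau'$, $\phi,\phi'\in K_\tau$ and $\phi''\in K_{\tau'}$,*
$$|\operatorname{tr}\phi-2R^2|\le C\varepsilon R^2\le R^2,\quad\|\phi\|_F\le CR^2,\quad\langle\phi,\phi'\rangle\ge R^4,\quad|\langle\phi,\phi''\rangle|\le C\varepsilon^2R^4.$$

*(ii) For all $W$,*
$$\frac1B\sum_\tau\max_{\phi\in K_\tau}\Big|\langle\phi,W\rangle-\frac{2R^2}d\operatorname{tr}W\Big|\le\frac{C\gamma R^2}{\sqrt d}\|W\|_F.$$

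*(iii) For all $\lambda_\tau\ge0$ and $\phi_\tau\in K_\tau$,*
$$\Big\|\sum_\tau\lambda_\tau\phi_\tau\Big\|_2\le CR^2\Big(\max_\tau\lambda_\tau+\varepsilon^2\sum_\tau\lambda_\tau\Big).$$

*Proof.* We allow failure probability $\delta/3$ for each part. By (A1), the independent centered vectors $\mu_\tau$ and $z_{\tau,i}$ all have sub-Gaussian norm at most $CR/\sqrt d$ [Ver18, Theorem 3.4.6]. If the $k$ rows of a matrix $X$ are tokens from distinct tasks, then [Ver18, Theorem 4.6.1] gives
$$\mathbb P\Big(\|X\|_2>C\tfrac R{\sqrt d}(\sqrt k+\sqrt d+u)\Big)\le2e^{-u^2}.\tag{1}$$

(i) By a union bound, all $\mu_\tau$ and $z_{\tau,i}$ have norm at most $CR$, and any two distinct ones have inner product at most $C\varepsilon R^2$ in absolute value. It suffices to check the generators of $K_\tau$, where the bounds follow by expansion. For the third bound, the inner product is
$$\langle2\mu_\tau+z_{\tau,i}-z_{\tau,j},\ 2\mu_\tau+z_{\tau,i'}-z_{\tau,j'}\rangle\,\|x_\tau\|^2.$$
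Since $P_\tau\cap Q_\tau=\emptyset$, squared noise norms appear only with a positive sign. The product is thus at least $(4-C\varepsilon)(1-C\varepsilon)R^4\ge R^4$.

(ii) Let $Y_\tau=\mu_\tau x_\tau^\top-(R^2/d)I$. The $\tau$-th summand is at most
$$2|\langle Y_\tau,W\rangle|+2\max_{i\le N}|z_{\tau,i}^\top Wx_\tau|.$$
We have $\mathbb EY_\tau=0$ and $\mathbb E\|Y_\tau\|_F^2\le2R^4$. The spherical variance bound
$$\operatorname{Var}(\mu^\top W\mu)\le2\|\mu\|^4\|W\|_F^2/d^2\tag{2}$$
gives $\mathbb E\langle Y_\tau,W\rangle^2\le CR^4\|W\|_F^2/d^2$. By symmetrization and contraction,
$$\mathbb E\sup_{\|W\|_F\le1}\frac1B\sum_\tau|\langle Y_\tau,W\rangle|\le CR^2\big(d^{-1}+B^{-1/2}\big).$$

Next let $X$ have rows $x_\tau^\top$. The supremum of $\sum_\tau\max_i|z_{\tau,i}^\top Wx_\tau|$ over $\|W\|_F\le1$ is the maximum of $\|\sum_\tau\pm z_{\tau,i(\tau)}x_\tau^\top\|_F$ over $(2N)^B$ choices of indices and signs. Given $X$, each such norm is an $\|X\|_2$-Lipschitz function of standard Gaussians, with mean at most $\sqrt d\|X\|_F$. The conditional expectation of the maximum is therefore at most
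$$\sqrt d\,\|X\|_F+\|X\|_2\sqrt{2B\log(2N)}.$$
By (1), (A1) and (A2), this has expectation at most $CBR^2(B^{-1/2}+\sqrt\iota/d)$. Markov's inequality proves (ii).

(iii) For a unit vector $e$, let $f_\tau(e)=\max_{i\le N+1}\langle e,x_{\tau,i}\rangle^2$. Apply (1) with $u^2=Ck\iota$ to each of the at most $(B(N+1))^k$ choices of $k$ tokens from distinct tasks, and sum over $k$. This yields
$$\sum_{\tau\in J}f_\tau(e)\le CR^2(1+\varepsilon^2|J|)\quad\text{for all }e\text{ and all }J\subseteq\{1,\dots,B\}.$$
Integrating over the level sets $J=\{\tau:\lambda_\tau>u\}$ bounds $\sum_\tau\lambda_\tau f_\tau(e)$ by the right side of (iii). Finally, $e^\top\phi_\tau e'\le f_\tau(e)+f_\tau(e')$ for unit vectors $e,e'$. ∎

Following [FV25], we call this event a *good run*.

## Appendix B. Analysis of the trajectory: proof of Theorem 1

We work on a good run. Define
$$m_\tau(W)=\log\sum_{i\in P_\tau}e^{x_{\tau,i}^\top Wx_\tau}-\log\sum_{j\in Q_\tau}e^{x_{\tau,j}^\top Wx_\tau}.$$
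The loss of task $\tau$ is $\ell(v\tanh(m_\tau/2))$. A log-sum-exp equals the softmax average of its arguments plus the entropy of the softmax weights. Therefore
$$\nabla m_\tau(W)\in K_\tau,\qquad|m_\tau(W)-\langle\nabla m_\tau(W),W\rangle|\le\log N.\tag{3}$$

Each method takes the form
$$W_{k+1}=W_k+\sum_\tau w_{k,\tau}\nabla m_\tau(W_k),\qquad w_{k,\tau}=\frac{\eta_k}B\kappa_k(m_\tau(W_k)),$$
where
$$\kappa_k(m)=\frac{v_k|\ell'(v_k\tanh(m/2))|}{2\cosh^2(m/2)}>0.$$
Since $|\ell'|$ is decreasing,
$$\kappa_k(m)\ge\kappa_k(m')\quad\text{whenever }|m|\le m'.\tag{4}$$
We also have $\|W_{k+1}-W_k\|_F\le R^{-2}$. For GD this follows from $\kappa_k\le C$ and Lemma A.1(i). For the other methods it holds by definition.

Set
$$w_k=\sum_\tau w_{k,\tau},\quad b_t=R^2\beta_t,\quad\nu_t=\frac{R^2}{\sqrt r}\max_{k\le t}\|W_k\|_F,\quad\bar m_k=\frac1B\sum_\tau|m_\tau(W_k)|.$$
Taking traces in the update gives
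$$b_{k+1}-b_k=(1+O(\varepsilon))\frac{2R^4}rw_k\ \ge\ \frac{R^4}rw_k>0.\tag{5}$$
All iterates and increments have rank at most $r$. Hence $\sqrt r\beta_t\le\|W_t\|_F$ and $a_{t+1}-a_t\le\sqrt r/R^2\le1$.

### B.1 Frobenius norm

We have $\|W_{k+1}-W_k\|_F^2\le R^{-2}\cdot CR^2w_k$. Together with (3), this gives
$$\|W_{k+1}\|_F^2\le\|W_k\|_F^2+2\sum_\tau w_{k,\tau}m_\tau(W_k)+Cw_k\log N.\tag{6}$$
By (4), the sequences $\kappa_k(|m_\tau|)$ and $|m_\tau|$ are oppositely ordered. Chebyshev's sum inequality and (4) yield
$$\sum_\tau\kappa_k(m_\tau)m_\tau\le\sum_\tau\kappa_k(|m_\tau|)|m_\tau|\le\bar m_k\sum_\tau\kappa_k(|m_\tau|)\le\bar m_k\sum_\tau\kappa_k(m_\tau).$$
That is,
$$\sum_\tau w_{k,\tau}m_\tau(W_k)\le w_k\bar m_k.\tag{7}$$
By (3) and Lemma A.1(ii), for $k\le t$,
$$\bar m_k\le2b_k+C\gamma\sqrt{r/d}\;\nu_t+\log N.\tag{8}$$
Sum (6), using (5), (7), (8) and $\sum_{k<t}2b_k(b_{k+1}-b_k)\le b_t^2$. We obtain
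$$\nu_t^2\le(1+C\varepsilon)b_t^2+C\gamma\sqrt{r/d}\;b_t\nu_t+Cb_t\log N.\tag{9}$$
Since $\gamma\sqrt{r/d}\le2$, it follows that for all $t$,
$$\nu_t\le C(b_t+\log N),\qquad\max_{k\le t}\bar m_k\le C(b_t+\log N).\tag{10}$$
This proves the Frobenius bound in (a). If $B\ge d$, then
$$\|W_t-\beta_tI\|_F^2=\|W_t\|_F^2-d\beta_t^2\le dR^{-4}(\nu_t^2-b_t^2).$$
Part (b) follows from (9), (10) and $\varepsilon\le\gamma$.

### B.2 Spectral norm

Fix $t\ge t_0$, and let $\lambda_\tau(k)=\sum_{j<k}w_{j,\tau}$. By convexity, $W_k=\sum_\tau\lambda_\tau(k)\phi_\tau$ for some $\phi_\tau\in K_\tau$. By (5), $R^4\sum_\tau\lambda_\tau(t)\le rb_t$. So (3) and Lemma A.1(i) give, for $k\le t$,
$$m_\tau(W_k)\ge R^4\lambda_\tau(k)-C\varepsilon^2rb_t-\log N.\tag{11}$$

By (10), we can choose $\Gamma=Cb_t$ larger than $\log N$ and than every $2\bar m_k$ with $k\le t$. Fix $\tau$, and let $k\le t$ be the last time at which $m_\tau(W_k)\le\Gamma$. Such a time exists because $|m_\tau(0)|\le\log N$. Put $k'=(k+1)\wedge t$. The function $m_\tau$ is $CR^2$-Lipschitz, so $m_\tau(W_{k'})\le\Gamma+C$. Then (11) gives
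$$R^4\lambda_\tau(k')\le Cb_t(1+\varepsilon^2r).$$

For $k'\le j<t$ we have $m_\tau(W_j)>2\bar m_j$. At least half of the tasks $\tau'$ therefore satisfy $|m_{\tau'}(W_j)|\le m_\tau(W_j)$. By (4), $w_{j,\tau}\le2w_j/B$. These steps add at most $2rb_t/B\le2b_t$ to $R^4\lambda_\tau$.

Thus $R^4\max_\tau\lambda_\tau(t)\le Cb_t(1+\varepsilon^2r)$, and Lemma A.1(iii) gives
$$\|W_t\|_2\le C\beta_t(1+\varepsilon^2r)\le C\beta_tr/r_*.$$

### B.3 Divergence

Suppose $b_t$ is bounded. Then $\sum_kw_k<\infty$ by (5), so the iterates and all margins are bounded. For joint GD, bounded margins imply $|u_{k+1}-u_k|\le C'w_k$, with $C'$ independent of $k$. Hence, for every method, $v_k$ stays in a compact subset of $(0,\infty)$. The numbers $\kappa_k(m_\tau(W_k))$ are then bounded above and away from zero, and $\eta_k$ is bounded away from zero. So $\inf_kw_k>0$, a contradiction.

### B.4 Rates

For normalized GD, $R^{-2}=\|W_{k+1}-W_k\|_F\le CR^2w_k$. With (5) and the rank bound, this gives $c/r\le b_{k+1}-b_k\le1/\sqrt r$.

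For GD, $\kappa_k(m)\asymp e^{-|m|}$. Write $h=\log T$. Jensen's inequality gives $w_k\ge c\eta e^{-\bar m_k}$. Summing (5), we get
$$h\le\max_{k\le t}\bar m_k+\log b_t+C.\tag{12}$$
By (10), $b_t\ge ch\ge\log N$ when $T\ge N^C$.

For the other direction, $\kappa_k(m)(m-h)\le Ce^{-h}$ for every $m$. Combining this with (7),
$$\sum_\tau w_{k,\tau}m_\tau(W_k)\le w_k(\bar m_k\wedge h)+C\eta/T.$$
Sum (6) again, and use $\sqrt r\beta_t\le\|W_t\|_F$:
$$b_t^2\le(1+C\varepsilon)\sum_{k<t}(b_{k+1}-b_k)\big((\bar m_k\wedge h)+C\log N\big)+C.\tag{13}$$
In particular, $b_t\le Ch$.

If $B\ge d$, then (8) and (10) give $\bar m_k\le2b_k+C\gamma h+C\log N$. By (12),
$$h-2b_t\le C\gamma h+C\log N+\log(Ch).$$
On the other hand,
$$\sum_{k<t}(b_{k+1}-b_k)(2b_k\wedge h)\le\int_0^{b_t}(2u\wedge h)\,du=b_t^2-(b_t-h/2)_+^2.$$
So (13) gives $(b_t-h/2)_+^2\le C\gamma h^2+Ch\log N$. The last two bounds on $b_t$ prove (c). ∎

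## Appendix C. Proof of Theorem 2

Multiply $\mu$ and all labels by the clean label of the query, so that the query is $x=\mu+z$. Put $s=\mu^\top Wx$ and $\sigma=\|Wx\|$. Given $(\mu,x)$, the contribution of $n$ other examples to the numerator of $\hat y$ has the law of
$$V_n(s,\sigma)=\sum_{i=1}^n\omega_i\xi_i\,e^{\xi_is+\sigma g_i}.$$
Here the $\xi_i$ are uniform signs, the $\omega_i$ are signs with $\mathbb P(\omega_i=-1)=p$, and $g_i\sim\mathsf N(0,1)$, all independent. For $W\ne0$ we have $\sigma>0$ almost surely, so
$$\mathrm{Err}(W)=p+(1-2p)\,\mathbb P(V_M<0).\tag{14}$$
If the query is a context example with label $\omega$, the numerator is $\omega e^{x^\top Wx}+V_{M-1}$, where
$$x^\top Wx=s+z^\top Wz+z^\top W\mu.\tag{15}$$

**Lemma C.1.** *For $s>0$ and $\nu\in(1,2]$, we have $\mathbb EV_M=M(1-2p)\sinh(s)e^{\sigma^2/2}$ and*
$$\mathbb E\Big|\frac{V_M}{\mathbb EV_M}-1\Big|^\nu\le\frac C{(s\wedge1)^\nu}\Big(\frac{e^{\nu\sigma^2/2}}M\Big)^{\nu-1}.$$

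*Proof.* The mean is a direct calculation. For independent centered variables, $\mathbb E|\sum_iX_i|^\nu\le2\sum_i\mathbb E|X_i|^\nu$ [vBE65]. Each summand of $V_M$ has $\nu$-th absolute moment at most $e^{\nu s+\nu^2\sigma^2/2}$. Center the summands, apply the inequality, and use $\sinh s\ge ce^s(s\wedge1)$. ∎

**Lemma C.2.** *On a good run, let $W=W_t$ and $a=a_t$, with $t\ge t_0$. For $0<u\le cr_*$, put $K_u=a(r^{-1/2}+\sqrt u/r_*)$. With probability at least $1-Ce^{-u}$,*
$$z^\top Wz\ge\frac{3a}4,\quad\mu^\top W\mu\ge\frac{\tilde R^2a}{4d},\quad\|Wz\|\le CK_u,\quad\|W\mu\|\vee\|W^\top\mu\|\le\frac{C\tilde RK_u}{\sqrt d}.$$

*Proof.* Theorem 1 gives $\|W\|_F+\sqrt u\|W\|_2\le CK_u$. By the Hanson–Wright inequality and Gaussian concentration, with probability at least $1-Ce^{-u}$,
$$|z^\top Wz-a|\le C\sqrt uK_u\le a/4,\qquad\|Wz\|\vee\|W^\top z\|\le CK_u.$$
Write $\mu=\tilde Rg/\|g\|$ with $g$ standard Gaussian. Apply the same bounds to $g$, and use that $d/2\le\|g\|^2\le2d$ with probability at least $1-2e^{-cd}$. ∎

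**Memorization.** Fix a context example as the query, and take $u=cr_*/D$. Outside an event of probability $CMe^{-u}$, Lemma C.2 holds, $\max_ig_i\le\sqrt{2u}$, and
$$|z^\top W\mu|\le\sqrt{2u}\|W\mu\|,\qquad|\mu^\top Wz|\le\sqrt{2u}\|W^\top\mu\|.$$
Every other logit is then at most $|s|+\sigma\sqrt{2u}$. Since $\mu^\top W\mu\ge0$, we have $|s|-s\le2|\mu^\top Wz|$. By (15), the example's own logit exceeds every other one by at least
$$\frac{3a}4-C\sqrt{Du}\,K_u\ \ge\ \frac{3a}4-Ca\sqrt{Du/r_*}\ \ge\ \frac a2\ \ge\ \log M.$$
Its weight therefore exceeds the sum of the other $M-1$ weights. A union bound over the examples proves (a).

**Generalization.** Take $u=cr_*^2/r$, so that $K_u\le Ca/\sqrt r$. On the event of Lemma C.2, $\sigma^2\le CDa^2/r$. For any $\mu$ satisfying the bounds of that lemma, $\mu^\top Wz$ is a centered Gaussian with variance at most $C\tilde R^2a^2/(dr)$. Hence $s\ge\tilde R^2a/(8d)$, except with additional probability $e^{-c\tilde R^2r/d}$. Part (b) follows from (14), Lemma C.1 with $\nu=2$, and Chebyshev's inequality.

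**The infinite-time limit.** Let $e$ be a top right singular vector of $W_t$. Then $\sigma\ge\|W_t\|_2|\langle e,x\rangle|\ge\beta_t|\langle e,x\rangle|$. The density of $\langle e,x\rangle$ is at most $1$, so $\sigma\to\infty$ in probability.

Differences of logits are conditionally Gaussian with variance $2\sigma^2$. With probability tending to one, they all exceed $\log M$ in absolute value. The prediction is then the label of the token with the largest logit, whose index does not depend on the label flips. Two signs flipped independently with probability $p$ disagree with probability at least $2p(1-p)$. This proves (c). ∎

## Appendix D. Proofs of the exact thresholds

### D.1 Signed sums of exponentials

**Lemma D.1.** *Let $M\to\infty$, and let $s$ and $\sigma>0$ be deterministic sequences with $\sqrt{2\log M}/\sigma\to\alpha$.*

*(i) If $\alpha>1$ and $|s|\ge M^{-o(1)}$, then $\mathbb P(\operatorname{sign}V_M=\operatorname{sign}s)\to1$.*

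*(ii) If $\alpha<1$, then $\mathbb P(V_M<0)=A_\alpha\big(q(s\sqrt{2\log M}/\sigma)\big)+o(1)$.*

*In both cases, $\log|V_M|=|s|+(1+o_P(1))\Psi(\sigma)$.*

*Proof.* The variable $V_M(-s,\sigma)$ has the law of $-V_M(s,\sigma)$. Also $q(-\theta)=1-q(\theta)$ and $A_\alpha(1-q)=1-A_\alpha(q)$. So we may assume $s\ge0$.

(i) Lemma C.1, with a fixed $\nu\in(1,2]$ below $\alpha^2$, gives $V_M/\mathbb EV_M\to1$ in probability. Moreover, $\log\mathbb EV_M=s+\Psi(\sigma)+o(\log M)$.

(ii) Define $h$ by $M\Phi(-h)=1$, so that $h\sim\sqrt{2\log M}$. Passing to a subsequence, assume $hs/\sigma\to\theta\in[0,\infty]$. Put $\alpha_M=h/\sigma$ and $X_i=h\big(g_i-h+(\xi_i-1)s/\sigma\big)$. Then
$$V_M=e^{s+\sigma h}\sum_i\omega_i\xi_i\,e^{X_i/\alpha_M}.\tag{16}$$
Gaussian tail asymptotics give, for each $x\in\mathbb R$,
$$M\,\mathbb P(X_1>x,\ \xi_1=1)\to\tfrac12e^{-x},\qquad M\,\mathbb P(X_1>x,\ \xi_1=-1)\to\tfrac12e^{-x-2\theta}.$$
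Above any fixed level, the marked points $(X_i,\omega_i\xi_i)$ therefore converge to a Poisson process with intensity $\frac12(1+e^{-2\theta})e^{-x}dx$. Its marks are independent, and each equals $-1$ with probability $q=q(\theta)$.

To control the remaining points, use the log-concavity of $\Phi$ and the bound $\Phi'(-h)/\Phi(-h)\le h+1/h$. They give $M\mathbb P(X_1>x)\le e^{-x(1+h^{-2})}$ for $x\le0$. For fixed $\alpha'\in(\alpha,1)$, it follows that
$$\mathbb E\sum_ie^{X_i/\alpha'}\mathbf 1\{X_i\le-K\}\le\frac1{\alpha'}\int_{-\infty}^{-K}e^{x(1/\alpha'-1-h^{-2})}dx.\tag{17}$$
The right side tends to zero as $K\to\infty$, uniformly in large $M$. Since $\alpha_M\le\alpha'$ eventually, it also bounds the expected absolute contribution of these points to the sum in (16).

If $\alpha>0$, that sum thus converges in law to a positive multiple of
$$(1-q)^{1/\alpha}S-q^{1/\alpha}S',$$
where $S,S'$ are independent, identically distributed positive $\alpha$-stable variables. The ratio $(S/S')^\alpha$ has density
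$$\frac{\sin\pi\alpha}{\pi\alpha\,(y^2+2y\cos\pi\alpha+1)},\qquad y>0$$
[Lam58, Jam10]. Its distribution function is $\arg(1+ye^{\mathrm i\pi\alpha})/(\pi\alpha)$. Evaluating at $y=q/(1-q)$ gives $A_\alpha(q)$.

If $\alpha=0$, then (17) with $\alpha'=1/2$ and the Poisson limit show that $\sum_ie^{2X_i}$ is tight. The maximum of the $X_i$ is tight, and its gap to the second largest has a limit law with no atom at zero. The largest term therefore dominates the sum. Its sign is negative with limiting probability $q$.

In both cases $\log|V_M|=s+\sigma h+O_P(\sigma/h)$, which gives the last claim. ∎

### D.2 Proof of Theorem 3

Write $a=\operatorname{tr}W$ and $F=\|W\|_F$. We use only the following consequences of Theorem 1 and (A3):
$$\|W\|_2/F\to0,\qquad a/F\to\infty,\qquad\tilde R^2a/d\ge M^{-o(1)}.\tag{18}$$
By (2), its Gaussian analogue, and $\|W^\top W\|_F\le\|W\|_2F$, Chebyshev's inequality gives
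$$\mu^\top W\mu=(1+o_P(1))\frac{\tilde R^2a}d,\qquad\|W^\top\mu\|=(1+o_P(1))\frac{\tilde RF}{\sqrt d},\qquad\sigma=(1+o_P(1))\bar\sigma.$$

The variable $G=\mu^\top Wz/\|W^\top\mu\|$ is standard normal. The ratios $(m+|G|)/|m+G|$ are tight uniformly over $m\ge0$. Therefore
$$s=(1+o_P(1))\frac{\tilde RF}{\sqrt d}(\rho\tilde R+G),\qquad\frac{s\sqrt{2\log M}}\sigma=(1+o_P(1))\,\theta.$$
By (18), we also have $|s|\ge M^{-o(1)}$ with probability tending to one.

Lemma D.1 holds along every deterministic sequence, so it applies conditionally on $(\mu,x)$. With (14), it proves (a) and (b). For (b), we use that $A_\alpha\circ q$ is continuous on $[-\infty,\infty]$.

For (c), note that $z^\top Wz-a$, $z^\top W\mu$ and $|s|-s$ are all $O_P(\bar\sigma)$. Since $\Psi(\bar\sigma)\ge\bar\sigma\sqrt{2\log M}$, equation (15) and Lemma D.1 give
$$x^\top Wx-\log|V_{M-1}|=a-(1+o_P(1))\Psi(\bar\sigma).$$
If $\liminf a/\Psi(\bar\sigma)>1$, the example's own label determines the prediction with probability tending to one. If $\limsup a/\Psi(\bar\sigma)<1$, the sign of $V_{M-1}$ determines it. The training error then equals the test error with $M-1$ examples, up to $o(1)$, and this has the same asymptotics as $\mathrm{Err}(W)$. ∎

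### D.3 Proof of Corollary 4

Theorem 1 gives $\rho\to1$, $a_t\sim d\log T/(2R^2)$ and $\bar\sigma/\sqrt{2\log M}\sim y$, where $y=\log T/\log T_{\rm fail}$. Hence
$$\frac{a_t}{\Psi(\bar\sigma)}\sim\frac1{\sqrt\chi}\cdot\begin{cases}2y/(1+y^2),&y\le1,\\1,&y>1.\end{cases}$$
The right side crosses $1$ at $y=\sqrt\chi/(1+\sqrt{1-\chi})$, which corresponds to $T=T_{\rm mem}$. The table follows by applying Theorem 3 along subsequences on which $y$ converges in $[0,\infty]$.

For the final bound, the symmetries of $A_\alpha$ and $q$ give
$$\mathbb EA_\alpha(q(\theta))-\Phi(-\tilde R)=\mathbb E\big[\operatorname{sign}(\theta)\,A_\alpha(q(|\theta|))\big].$$
The density of $\theta$ at $u>0$ is at least its density at $-u$, and $A_\alpha(q(u))\ge A_\alpha(p)$. So the right side is at least $A_\alpha(p)(1-2\Phi(-\tilde R))$. ∎

### D.4 Proof of Proposition 5

(a) Let the query be the first context example, $x=\mu+z$. We claim that, with probability tending to one, some other example has a logit at least as large as its own. This is immediate if $W=0$.

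Otherwise let $e=Wx/\|Wx\|$. Given $x$, the law of $z$ is invariant under orthogonal maps that fix $x$. The component of $z$ orthogonal to $x$ thus has inner product $O_P(1)$ with $e$. Consequently
$$\langle z,e\rangle\le\frac{|\langle z,x\rangle|}{\|x\|}+O_P(1)=(1+o_P(1))\sqrt{\frac{2\log M}\chi}+O_P(1).$$
Among the other examples of the same clean class, $\max_i\langle z_i,e\rangle=(1+o_P(1))\sqrt{2\log M}$. This proves the claim.

Let $i$ be the first such example. Condition on everything except the flips of examples $1$ and $i$. With probability at least $p^2$, we have $y_i=-y_1$ and the remaining terms of the numerator sum to a number whose product with $y_1$ is nonpositive. In that case $y_1\hat y\le0$.

(b) Linear attention labels queries by a homogeneous halfspace. By Sauer's lemma, such halfspaces realize at most $(eM/d)^d$ labelings of the context. Given the clean data, each labeling occurs with probability at most $(1-p)^M$. ∎

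## Appendix E. Proof of Theorem 6

Let $\psi(f)=(1-p_0)\ell(f)+p_0\ell(-f)$. As in Appendix C, the population loss is
$$L(W)=\mathbb E\,H(\mu^\top Wx,\|Wx\|),\qquad H(s,\sigma)=\mathbb E\,\psi(f).$$
Here $f=\sum_{i\le N}\pi_iy_i$, $y_i=\omega_i\xi_i$, $\pi=\operatorname{softmax}(s\xi+\sigma g)$, and the flip rate is $p_0$. The function $H$ is even in $\sigma$.

### E.1 Derivatives of the scalar loss

**Lemma E.1.** *Uniformly over $s\ge0$ and $0<\sigma\le9\log R/R$,*
$$-H_s\asymp e^{-2s},\qquad H_{ss}\asymp e^{-2s},\qquad H_{s\sigma}=o(e^{-2s}),$$
*and both $H_{\sigma\sigma}$ and $H_\sigma/\sigma$ equal $\Theta(1/N)+o(e^{-2s})$, where the first term is positive.*

*Proof.* Let $g_*=1+\max_i|g_i|$, and let $n_\pm$ count the indices with $\xi_i=\pm1$. Differentiating the softmax gives $|\partial_s^j\partial_\sigma^k\psi(f)|\le Cg_*^k$ for $j+k\le4$.

If $n_+n_-=0$, then $f$ does not depend on $s$. Otherwise $f=(1-q)e_+-qe_-$. Here $e_\pm$ are the attention averages of $\omega$ within each class, and they do not depend on $s$. The attention mass on the negative class is
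$$q=\Big(1+e^{2s}\frac{\sum_{\xi_i=1}e^{\sigma g_i}}{\sum_{\xi_i=-1}e^{\sigma g_i}}\Big)^{-1}\le e^{-2s}\frac{n_-}{n_+}e^{2\sigma g_*}.$$
The derivatives of the logistic function are bounded by constant multiples of the function. For $j\ge1$, the derivative bound therefore improves to $Cqg_*^k$.

The variable $(n_-/n_+)\mathbf 1\{n_+\ge1\}$ has bounded second moment. Hence $|\partial_s^j\partial_\sigma^kH|\le C\log^{k/2}N$, with an extra factor $e^{-2s}$ when $j\ge1$. Taylor's theorem and evenness in $\sigma$ now give three facts:

- $H_s$ and $H_{ss}$ are within $o(e^{-2s})$ of their values at $\sigma=0$.
- $H_{s\sigma}=o(e^{-2s})$.
- $H_{\sigma\sigma}$ and $H_\sigma/\sigma$ are within $O(\sigma^2\log^2N)=o(1/N)$ of $H_{\sigma\sigma}(s,0)$.

It remains to treat $\sigma=0$. Let $a_0=1-2p_0$. For $j=1,2$, the quantity $e^{2s}\partial_s^j\psi(f)$ is a continuous function of $(e^{-2s},n_-/n_+,e_+,e_-)$, including at $e^{-2s}=0$, and is bounded by $Cn_-/n_+$. The last three arguments converge in probability to $(1,a_0,a_0)$. By uniform integrability,
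$$\partial_s^jH(s,0)=\partial_s^j\psi(a_0\tanh s)+o(e^{-2s})\quad\text{uniformly in }s\ge0.$$
We have $\psi''\asymp1$ on $[-1,1]$. Also $\psi'(f)=p_0-(1+e^f)^{-1}\le-c$ on $[0,a_0]$, because $\psi'$ vanishes only at $2\operatorname{artanh}a_0>a_0$. Differentiating $\psi(a_0\tanh s)$ proves the estimates for $H_s$ and $H_{ss}$.

Finally, direct differentiation gives
$$H_{\sigma\sigma}(s,0)=\mathbb E\Big[\psi''(f)\sum_i\pi_i^2(y_i-f)^2-2\psi'(f)\sum_i\pi_i^2(y_i-f)\Big].$$
The first term has expectation $O(1/N)$, since $\max_i\pi_i\le1/(n_+\vee1)$. With probability tending to one, at least $cN$ tokens with $\xi_i=1$ carry each label. These tokens have $\pi_i\ge1/N$, and one of the two labels is at distance at least $1$ from $f$. So the first term has expectation $\Theta(1/N)$.

For the second term, $\sum_i\pi_i(y_i-f)=0$ and $\pi$ takes only two values $\pi_\pm$. The sum vanishes if $n_+n_-=0$. Otherwise
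$$\Big|\sum_i\pi_i^2(y_i-f)\Big|=\Big|(\pi_--\pi_+)\sum_{\xi_i=-1}\pi_i(y_i-f)\Big|\le\frac{2q}{n_+},$$
which contributes $O(e^{-2s}/N)$ in expectation. ∎

### E.2 The population trajectory

Let $0\le\beta\le\beta_{\max}:=\log(NR^2)/R^2$. With probability $1-O(e^{-cR})$, we have $|\mu^\top z|\le R^{3/2}$ and $\|z\|\le2R$. On this event, $W=\beta I$ gives
$$0\le s=\beta R^2+o(1),\qquad\mu^\top x\asymp\|x\|^2\asymp R^2,\qquad\sigma\le9\log R/R.$$
The complement contributes only $O(R^Ce^{-cR})$ to the derivatives below. Values at $\beta=0$ are understood by continuity.

Put $J(\beta)=L(\beta I)$. By Lemma E.1,
$$J'(\beta)=\mathbb E\big[(\mu^\top x)H_s+\beta\|x\|^2H_\sigma/\sigma\big]=-\Theta(R^2e^{-2\beta R^2})+\Theta(\beta R^2/N).\tag{19}$$

For a matrix $\Delta$, let $A=\mu^\top\Delta x$ and $w=\Delta x$. Let $w_\parallel$ be the coordinate of $w$ along $x/\|x\|$, and let $w_\perp$ be its orthogonal part. Then
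$$\nabla^2L(\beta I)[\Delta,\Delta]=\mathbb E\Big[H_{ss}A^2+2H_{s\sigma}Aw_\parallel+H_{\sigma\sigma}w_\parallel^2+\frac{H_\sigma}\sigma\|w_\perp\|^2\Big].$$
Up to the negligible term, Lemma E.1 bounds this from below by
$$e^{-2\beta R^2}\big(c\,\mathbb EA^2-o(1)\,\mathbb E\|w\|^2\big)+\frac cN\mathbb E\|w\|^2.$$
Now $\mathbb EA^2\ge(R^2/d)\|\Delta\|_F^2$ and $\mathbb E\|w\|^2=(1+R^2/d)\|\Delta\|_F^2\le2\,\mathbb EA^2$. Therefore
$$\nabla^2L(\beta I)\succeq c/N\qquad\text{for }0\le\beta\le\beta_{\max}.\tag{20}$$

By (19), $J'(0)<0<J'(\beta_{\max})$. By (20), $J'$ has a unique zero $\beta_\infty$ in this interval. Equation (19) shows that $y=2R^2\beta_\infty$ satisfies $ye^y\asymp NR^2$, which gives the stated formula.

For $k\le3$, the $k$-th derivative of the loss of one task has operator norm at most $C\max_{i\le N+1}\|x_i\|^{2k}$, at every $W$. This bound has second moment at most $CR^{4k}$. In particular $\|\nabla^2L\|\le CR^4\le1/\eta$.

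By orthogonal invariance, population gradient descent has iterates $\bar\beta_tI$, where
$$\bar\beta_{t+1}=\bar\beta_t-\eta J'(\bar\beta_t)/d.$$
This map is nondecreasing on $[0,\beta_{\max}]$, so $\bar\beta_t$ increases to $\beta_\infty$.

### E.3 Finitely many tasks

Let $\mathcal S=\{\beta I:0\le\beta\le\beta_{\max}\}$. Summing entrywise variances gives $\mathbb E\|\nabla^k(\hat L-L)(W)\|\le R^C/\sqrt B$ for each $W$ and $k\le3$. Integrating along $\mathcal S$ gives a bound of the same form for the expected supremum over $\mathcal S$, when $k=1,2$.

Take $B$ to be at least a sufficiently large power of $R$. By the inequalities of Markov and Chebyshev, with probability tending to one,
$$\sup_{\mathcal S}\|\nabla^k(\hat L-L)\|\le R^{-10}\ \ (k=1,2),\qquad\sup_W\|\nabla^k\hat L\|\le CR^{2k}\ \ (k=2,3).$$
Let $\mathcal U$ be the convex set of matrices within Frobenius distance $R^{-8}$ of $\mathcal S$. Since $N\le R$, (20) gives $c/N\preceq\nabla^2\hat L\preceq1/\eta$ on $\mathcal U$. The gradient descent map is thus $(1-c\eta/N)$-Lipschitz on $\mathcal U$.

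As long as $W_t\in\mathcal U$, the error $e_t=\|W_t-\bar\beta_tI\|_F$ satisfies
$$e_{t+1}\le(1-c\eta/N)e_t+\eta R^{-10}.$$
By induction, $e_t\le CNR^{-10}\le R^{-8}$ for all $t$. The iterates stay in $\mathcal U$, so their increments decay geometrically. They converge to a matrix $W_\infty$ within $R^{-8}$ of $\beta_\infty I$.

This matrix satisfies (18), so the conclusions of Theorem 3 apply to it. It has $\rho\to1$, $\bar\sigma\to0$, $\Psi(\bar\sigma)\sim\log M$ and $\operatorname{tr}W_\infty\sim\log M_*$. Parts (a) and (c) of that theorem complete the proof. ∎
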